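\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{assump}{Assumption}
\newcommand{\VV}{\mathcal{V}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\nd}[1]{\mathsf{#1}}
\newcommand{\val}[1]{\langle #1\rangle}

\title{\LARGE\bf Exact persistent monitoring with concave rewards and free waiting\\ is undecidable for one agent on a star}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study persistent monitoring in which a visit to a node pays a concave nondecreasing function of the time since the previous visit, and the objective is the long-run reward per unit time. We show that exact policy design is undecidable already for one agent on one fixed undirected star with unequal spokes. The agent scans a leaf only on arrival and may wait for any real amount of time. The only input is the list of rewards, which are bounded and piecewise quadratic with rational data. No algorithm decides whether a fixed periodic patrol is optimal, and none decides whether an optimal periodic patrol exists. In particular, there are instances whose optimum is attained, but never by a policy that visits the nodes in an eventually periodic order. Both undecidability results extend to any fixed number of identical agents. For receding horizon design, we deduce that a patrol can be optimal although no planning horizon and bounded semialgebraic terminal reward certify this. The proof stores real numbers in the agent's waiting times and uses the concave rewards to compute with them. The results concern exact optimality; the optimal value can still be approximated to any accuracy.
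\end{abstract}

\section{Introduction}
A mobile sensor that looks for fires, leaks or other transient events gains little by returning to a place it has just inspected. The gain grows as the place is left alone, but at a diminishing rate. Rezazadeh and Kia~\cite{RK} model this by giving each node $v$ of a network the reward
\begin{equation}\label{eq:reward}
R_v(t)=\psi_v(t-\bar t_v),
\end{equation}
where $\bar t_v$ is the time of the latest visit and $\psi_v$ is concave and increasing. They observe that maximizing the collected reward is NP-hard, and that exhaustive search grows exponentially with the mission horizon and the team size. They therefore plan over a short receding horizon, assign the agents greedily, and add a terminal reward to account for what lies beyond the horizon.

This leaves open what such a design is approximating. One might expect that a long mission settles into an optimal periodic patrol, and that a long enough planning horizon with a good enough terminal reward would identify it. We show that both expectations fail. The cause is neither the coordination of a team nor the geometry of a road network. It is the reward~\eqref{eq:reward} itself, together with the freedom to choose the visit times.

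\emph{Related work}: For the worst-case weighted latency, one agent always has an optimal periodic walk~\cite{AFS}. The unweighted problem for a team is decidable~\cite{Afshani}, and periodic team strategies come arbitrarily close to the optimum for several latency criteria~\cite{Mallya,Wang}. Meeting revisit deadlines is PSPACE-complete, with travel times~\cite{HO} and without them~\cite{Fotakis}. For accumulated rewards in discrete time, Dimitrova et al.~\cite{Dimitrova} prove NP-hardness and compute near-optimal routes under exponential recovery. Immorlica and Kleinberg~\cite{IK} give an approximation scheme for recharging bandits, which is the case of concave rewards and equal travel times.

In continuous time, optimal infinite scheduling of timed automata is decidable for linear prices~\cite{BBL}, and the technique extends to the minimization of concave prices~\cite{JT}. Maximizing a concave reward has the opposite curvature. The closest negative result we know is that of Bhave, Krishna and Trivedi~\cite{BKT}, who show that optimal reachability is undecidable for timed automata with general nonlinear prices. There the input supplies control states, guards and resets. A star supplies none of these, since any leaf may follow any other. Our theorems are also analogous to two results on products of matrices: the undecidability of boundedness~\cite{BT} and the existence of aperiodic optimal products~\cite{BM}.

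\emph{Statement of contribution}: We consider one agent that may wait freely, the long-run average reward, and bounded piecewise quadratic rewards with rational data. We construct one star on which the following two questions are undecidable: whether a fixed periodic policy is optimal (Theorem~\ref{thm:opt}), and whether any periodic policy is optimal (Theorem~\ref{thm:per}). Both follow from a simulation theorem (Theorem~\ref{thm:sim}). It shows that concave rewards alone can impose an order of visits, leave one discrete choice per lap, and couple the waiting times of successive laps through prescribed quadratic costs. We then derive the consequences for terminal rewards and for teams.

We borrow three ideas. Cutting time into bins by a recurring task is standard in scheduling reductions~\cite{GJ}. Encoding Post's correspondence problem in the digits of numbers appears in~\cite{Paterson}. The description of Sturmian words by lexicographic inequalities is classical~\cite{Lothaire,AG}.

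\section{Problem Formulation}
The network is a star with a hub that pays no reward and a set $\VV$ of leaves. The round trip from the hub to $v$ takes a positive integer time $s_v$, half in each direction. We call $s_v$ the \emph{length} of $v$.

\begin{assump}\label{as:scan}
The agent scans a leaf at the instant it arrives there, and it returns to the hub before its next scan. It may wait for any nonnegative real time. Waiting produces no scan.
\end{assump}

A \emph{policy} $\nd p$ is thus a sequence of scans $(v_l,t_l)$ whose \emph{trips} $[t_l-s_{v_l}/2,\,t_l+s_{v_l}/2]\subset[0,\infty)$ follow one another without overlap. Time outside the trips is \emph{waiting}. Equivalently, this is a recharging bandit in continuous time in which pulling arm $v$ takes time $s_v$. The sequence $(v_l)$ is the \emph{route}. A policy is \emph{periodic} if its route and its waiting times are eventually periodic.

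A \emph{gap} of $v$ is the time between two consecutive scans of $v$, and the later scan earns $\psi_v$ of this gap. The first gap is measured from time $0$.

\begin{assump}\label{as:psi}
Each $\psi_v$ is continuous, concave, nondecreasing and eventually constant, with $\psi_v(0)=0$. It consists of finitely many pieces of degree at most two, with rational coefficients and breakpoints.
\end{assump}

Such rewards arise in event detection. If events occur at $v$ at rate $\psi_v'(0)$ and last longer than $t$ with probability $\psi_v'(t)/\psi_v'(0)$, then $\psi_v(t)$ is the expected number of new events found after a gap $t$.

Let $\nd R(T)$ be the reward earned up to time $T$. The \emph{rate} of a policy and the optimal rate are
\[
\rho(\nd p)=\liminf_{T\to\infty}\nd R(T)/T,\qquad \rho^\star=\sup\nolimits_{\nd p}\rho(\nd p).
\]
A policy is \emph{optimal} if its rate is $\rho^\star$. The next lemma, proved in the appendix, shows in particular that $\rho^\star$ can be approximated.

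\begin{lem}[Finite plans and time grids]\label{lem:basic}
Under Assumptions~\ref{as:scan} and~\ref{as:psi}:
(i) a plan of duration $T$ from the hub to the hub earns at most $\rho^\star T+\sum_v\psi_v(\infty)$, whatever scans preceded it;
(ii) if trips must start at multiples of $1/N$, a best policy can be computed and chosen periodic, and its rate is at least $\rho^\star-\max_v\psi_v'(0)/N$.
\end{lem}

We end with some notation. For a finite or infinite word $w$ of decimal digits, $\val w$ is the number $0.w$, and $|w|$ is the number of digits. An instance of \emph{Post's correspondence problem} (PCP) consists of two morphisms $\phi_1,\phi_2$ that send each of the symbols $1,\dots,n$ to a nonempty binary word. It is \emph{solvable} if $\phi_1(w)=\phi_2(w)$ for some nonempty word $w$. There is a fixed $n$ for which solvability is undecidable. This follows by applying the reduction in~\cite[Sec.~5.2]{Sipser} to a universal machine. We fix such an $n$.

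\section{Undecidability of optimal policy design}
We first describe the systems that the agent will simulate. Let $\LL$ be a finite set of \emph{letters}, let $m\ge1$, and put
\[
\Delta=\{x\in\mathbb R^m: 0\le x_1\le\dots\le x_m\le1\}.
\]
A \emph{register system} gives each $a\in\LL$ a cost on $\Delta\times\Delta$,
\begin{multline}\label{eq:cost}
c_a(x,x')=\sum_{i=1}^m\big[(x_i'-x_i)^2+(x_i')^2-x_i^2\\
+f_{a,i}(x_i)+g_{a,i}(x_i')\big],
\end{multline}
where $f_{a,i},g_{a,i}$ are convex rational polynomials of degree at most two. A \emph{run} is a sequence $(a_k,x^k)_{k\in\mathbb Z}$ in $\LL\times\Delta$. Its $k$th step costs $c_k=c_{a_k}(x^k,x^{k+1})$. Let $\mu$ be the infimum of the mean cost of periodic runs. Any $N$ consecutive steps become periodic when their last point is replaced by their first. Hence
\begin{equation}\label{eq:close}
\sum\nolimits_{k=1}^{N}(c_k-\mu)\ge-2\max|c|.
\end{equation}

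\subsection{A star that simulates register systems}
\emph{The leaves.} We list words $Y_0,Y_1,\dots$ of leaves, called \emph{payloads}. The list starts with $\nd z$ and $\nd w_0\nd w_0$. For $i=1,\dots,m$ it continues with the payload $\nd e_i$, one payload $\nd n_{i,a}$ for each $a\in\LL$, and the payload $\nd w_i\nd w_i$. This gives $q=2+m(|\LL|+2)$ payloads. The next one depends on the choice of a letter $a$:
\[
Y_q=\nd d_a\,\nd n_{1,a}\cdots\nd n_{m,a}.
\]
The leaf $\nd d_a$ is a \emph{pad}. Put $h=2q+2$ and $Q=2h+1$. For $q<j<Q$, the payload $Y_j$ is a new leaf $\nd f_j$, called a \emph{filler}. Indices $j$ are taken modulo $Q$, so $Y_{q+h}$ and $Y_{q-h}$ are fillers. Finally, add a \emph{marker} $\nd o$ and \emph{links} $\nd c_j$, $j\in\mathbb Z_Q$.

\emph{The lengths.} The free parameters are the lengths of the payload leaves other than pads, each in $(1,2)$, and a number $y_q\in(2m+1,2m+2)$. Give $\nd d_a$ the length $y_q-\sum_is_{\nd n_{i,a}}>1$. Then the total length $y_j$ of $Y_j$ does not depend on the letter.

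Join $j$ to $j-h$ by an edge, called edge $j$. These edges form a single cycle of odd length on $\mathbb Z_Q$. So there are unique numbers $r_j$, linear in the parameters, with
\[
r_j+r_{j-h}=y_j\qquad(j\in\mathbb Z_Q).
\]
Consider the equations stating that a multiset of payload leaves has total length $r_i+r_j$, where $i\ne j$. Only finitely many of them hold anywhere in the parameter box, because the lengths exceed $1$ and the $r_j$ are bounded. Choose a rational point at which none holds unless it holds identically. We call this choice \emph{generic}.

Scale so that all payload lengths and all $r_j$ are integers. Take an even integer $\Gamma>2\max_j|r_j|$ and set
\[
s_{\nd c_j}=\Gamma/2-r_j,\qquad s_{\nd o}=2\Gamma .
\]
The star is now fixed, and it depends only on $|\LL|$ and $m$. The word
\begin{equation}\label{eq:block}
\nd o\;\nd c_j\;Y_j\;\nd c_{j-h}
\end{equation}
has total length $P=3\Gamma$ for every $j$. Put $L_0=QP$.

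\emph{The policy of a run.} A \emph{lap} of a policy is the interval $(t,t']$ between consecutive scans of $\nd z$. It is \emph{standard} if its route follows the words~\eqref{eq:block} in cyclic order, once, from $\nd z$ to $\nd z$. The letter used in $Y_q$ is the letter of the lap.

Let $\eps>0$ be a small rational, chosen later in terms of the star alone, and put $L=L_0+\eps$. The \emph{ideal lap} $(a,x)$ is the standard lap with letter $a$ that waits $\eps(x_{i+1}-x_i)$ between the two trips to $\nd w_i$, and nowhere else. Here $x_0=0$ and $x_{m+1}=1$. It lasts $L$, and it delays the payloads $\nd e_i$ and $\nd n_{i,b}$, $b\in\LL$, by $\eps x_i$. The \emph{policy of a run} performs the ideal laps $(a_k,x^k)$, $k\ge0$.

\emph{The base rewards.} Put $D_j=\Gamma-s_{\nd c_j}\in(0,\Gamma)$. Let $\tau_{i,a}$ be the gap between the two scans of $\nd n_{i,a}$ in a standard lap with letter $a$ and no waiting. Then $1\le\tau_{i,a}\le qP<L_0/4$. Give each leaf a window $[l_v,\bar l_v]$:
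\[
\begin{array}{ll}
\nd z: & [L,\,L],\\
\nd o: & [P,\,P+2\eps],\\
\nd c_j: & [hP+D_j,\,(h+1)P-D_j+2\eps],\\
\nd n_{i,a}: & [\tau_{i,a},\,\infty],\\
\text{any other } v: & [s_v,\,\infty].
\end{array}
\]
In a sequence of ideal laps, every gap lies in its window. Define
\[
\psi_v^0(t)=s_v\min\{1,t/l_v\}+\min\{t,\bar l_v\},
\]
where the second term is omitted if $\bar l_v=\infty$.

The \emph{loss} $\lambda(J)$ of a time interval $J$ is the sum of three nonnegative terms:
\begin{itemize}
\item the waiting time in $J$;
\item $s_v(1-t/l_v)^+$ for each scan in $J$, where $v$ is the leaf and $t$ is the gap that the scan ends;
\item for each $v$, the time in $J$ during which $v$ has gone unscanned for longer than $\bar l_v$.
\end{itemize}
Exactly $Q+2$ leaves have $\bar l_v<\infty$. Therefore the base rewards earned by any policy up to time $T$ add up to
\begin{equation}\label{eq:base}
(Q+3)T-\lambda([0,T])+O(1).
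\end{equation}
Put $\delta=1/(20L_0)$, and let $\eps\le\delta$. A lap is \emph{quiet} if its loss is less than $\delta$, and \emph{noisy} otherwise. By Lemma~\ref{lem:rigid} in the appendix, the inner laps of any stretch of quiet laps are all standard, or all become standard when time is reversed.

\emph{The fine rewards.} Let $B$ be a rational upper bound for all $|f'_{a,i}|$ and $|g'_{a,i}|$ on $[0,1]$. We define functions $\chi_v$ with $\chi_v(0)=0$. First,
\[
\chi_{\nd w_i}(t)=2B(m-i)\min\{t,s_{\nd w_i}+\eps\}.
\]
The derivative of $\chi_{\nd e_i}$ is $4$ before $L-\eps$, is $2-2(t-L)/\eps$ on $[L-\eps,L+\eps]$, and is $0$ afterwards. With $\tau=\tau_{i,a}$ and $\bar\tau=L_0-\tau$, the derivative of $\chi_{\nd n_{i,a}}$ is
\[
\begin{cases}
4B, & t<\tau,\\
3B+f'_{a,i}\big(1-(t-\tau)/\eps\big), & \tau<t<\tau+\eps,\\
2B, & \tau+\eps<t<\bar\tau,\\
B-g'_{a,i}\big((t-\bar\tau)/\eps\big), & \bar\tau<t<\bar\tau+\eps,\\
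0, & t>\bar\tau+\eps.
\end{cases}
\]
All these derivatives are nonnegative and nonincreasing.

Let an ideal lap $(a,x)$ be followed by an ideal lap $(a',x')$. We add up $\chi_v$ over the gaps that start in the first lap, omitting constants.
\begin{itemize}
\item The leaves $\nd w_0,\dots,\nd w_m$ give $2B\eps\sum_ix_i$.
\item The leaf $\nd e_i$ has the gap $L+\eps(x_i'-x_i)$. It gives $\eps[2(x_i'-x_i)-(x_i'-x_i)^2]$.
\item The leaf $\nd n_{i,a}$ has the gaps $\tau+\eps(1-x_i)$ and $\bar\tau+\eps x_i'$. It gives $\eps[-3Bx_i-f_{a,i}(x_i)+Bx_i'-g_{a,i}(x_i')]$.
\item A leaf $\nd n_{i,b}$ with $b\ne a$ has one gap, which is at least $L_0$. It gives a constant.
\end{itemize}
Let $K_a$ be the sum of the omitted constants, and let $K=\max_aK_a$. Put $\chi_{\nd d_a}(t)=(K-K_a)\min\{t,1\}$, and $\chi_v=0$ for the remaining leaves. We regard a last scan of a leaf as starting an infinite gap. With $U(x)=\sum_i[x_i^2+(B+2)x_i]$, the total for the lap is then
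\begin{equation}\label{eq:fine}
K+\eps\big[-c_a(x,x')+U(x')-U(x)\big].
\end{equation}

Choose a rational $\gamma>0$ so small that every $\gamma\chi_v$ is at most $\eps$ and is $\eps$-Lipschitz, and that $\gamma|c_a|\le1$ and $\gamma U\le1$ on their domains. The rewards of the instance are
\[
\psi_v(t)=\begin{cases}
\min\{t,s_v+\eps\}+\gamma\chi_v(t), & v\in\{\nd w_0,\dots,\nd w_m\},\\
\psi_v^0(t)+\gamma\chi_v(t), & \text{otherwise}.
\end{cases}
\]
They satisfy Assumption~\ref{as:psi}, and $0\le\psi_v-\psi_v^0\le2\eps$. Finally, put
\[
\rho_0=Q+3+\frac{(m+1)\eps+\gamma K}{L},\qquad \kappa=\frac{\gamma\eps}{L}.
\]
The rewards and the rationals $\rho_0,\kappa$ are computable from the costs.

\begin{thm}[Simulation]\label{thm:sim}
For all $\LL$ and $m$ there is a rational $\eps>0$ such that the following holds for every register system~\eqref{eq:cost}.
\begin{enumerate}
\item[(i)] The policy of a run has rate $\rho_0-\kappa\limsup_N\frac1N\sum_{k=0}^{N-1}c_k$, and $\rho^\star=\rho_0-\kappa\mu$.
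\item[(ii)] Suppose that all costs are nonnegative and that a policy with an eventually periodic route has rate $\rho_0$. Then some run with a periodic sequence of letters has all costs zero.
\end{enumerate}
\end{thm}

\begin{IEEEproof}
In the policy of a run, each lap after the first has loss $\eps$, which is its waiting time. The terms $\min\{t,s_v+\eps\}$ of the leaves $\nd w_i$ exceed their base rewards by $(m+1)\eps+\eps$ per lap. Together with~\eqref{eq:base} and~\eqref{eq:fine}, this gives the stated rate. Hence $\rho^\star\ge\bar\rho:=\rho_0-\kappa\mu$.

For the converse, let $C$ denote constants that depend on the star but not on $\eps$ or on the costs. The choice of $\gamma$ and~\eqref{eq:fine} give $\gamma|K|\le C\eps$, and so $|\bar\rho-Q-3|\le C\eps$. Fix any policy and a time $T$. Let lap $k$ have duration $T_k$ and loss $\lambda_k$. Let $E_k$ be the sum of $\psi_v-\psi_v^0$ over the gaps that start in it, and put
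\[
G_k=E_k-\lambda_k-(\bar\rho-Q-3)T_k.
\]
The two incomplete laps at the ends of $[0,T]$ are counted as noisy laps if their loss is at least $\delta$. Otherwise they last at most $L+\delta$, and we drop them. By~\eqref{eq:base},
\[
\nd R(T)-\bar\rho T=\sum\nolimits_kG_k+O(1).
\]

Every trip lasts at least $1$, so $G_k\le C\eps(T_k+1)-\lambda_k$. The window of $\nd z$ gives $T_k\le L+\lambda_k$. Thus, for small $\eps$, a noisy lap has $G_k\le-\lambda_k/2$ and a quiet lap has $G_k\le C\eps$.

Call a lap \emph{regular} if it and both of its neighbors are quiet. Consider a maximal series of regular laps, numbered $1,\dots,N$. By Lemma~\ref{lem:rigid} they are all standard or all reversed. Suppose first that they are standard.

In lap $k$, let $a_k$ be the letter, let $\omega_i$ be the wait between the two trips to $\nd w_i$, let $\omega=\sum_i\omega_i$, and let $e$ be all other waiting. Set
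\[
x_i^k=\min\Big\{1,\frac{\omega_0+\dots+\omega_{i-1}}{\eps}\Big\},\qquad \eta_k=e+|\omega-\eps|.
\]
Then $x^k\in\Delta$. Measured from the start of the lap, every scan is within $\eta_k$ of its time in the ideal lap $(a_k,x^k)$. In particular $|T_k-L|\le\eta_k$. With $b=1/(L_0+1)$, the waiting and the window of $\nd z$ give
\begin{equation}\label{eq:loss}
\lambda_k\ge e+\omega+b\,|e+\omega-\eps|\ge\omega+b\,\eta_k/2.
\end{equation}
The terms $\min\{t,s_v+\eps\}$ contribute at most $(m+1)\eps+\omega$ to $E_k$. We compare the other terms with~\eqref{eq:fine}, using the Lipschitz bound. For $k<N$ this yields
\begin{multline*}
G_k\le-\gamma\eps(c_k-\mu)+\gamma\eps\big[U(x^{k+1})-U(x^k)\big]\\
-b\,\eta_k/2+C\eps(\eta_k+\eta_{k+1}).
\end{multline*}
Take $\eps$ so small that $2C\eps\le b/2$. Since $\eta_N\le1$ and $G_N\le C\eps$, summation gives
\begin{equation}\label{eq:series}
\sum\nolimits_{k=1}^NG_k\le C\eps-\gamma\eps\sum\nolimits_{k=1}^{N-1}(c_k-\mu).
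\end{equation}

If the series is reversed, read it backwards. The gaps with both ends in the series keep their lengths, at most $C$ other gaps are involved, and~\eqref{eq:loss} does not depend on the direction of time. So~\eqref{eq:series} holds in this case too.

Apart from a bounded number at the ends, each series and each quiet lap that is not regular can be charged to a nearby noisy lap, with at most three charges per noisy lap. For small $\eps$ we obtain
\begin{equation}\label{eq:total}
\nd R(T)-\bar\rho T\le O(1)-\frac14\sum_{\text{noisy}}\lambda_k-\gamma\eps\sum_{\text{series}}\sum_{k<N}(c_k-\mu).
\end{equation}
By~\eqref{eq:close}, each series adds at most $2\eps$ to the right side. For $\eps\le\delta/8$ the noisy laps absorb this as well. Hence $\nd R(T)\le\bar\rho T+O(1)$, which proves (i).

In the situation of (ii), part (i) gives $\mu=0$. By~\eqref{eq:total}, the noisy laps have total loss $o(T)$, so their number and their total duration are $o(T)$. The total cost of the series is also $o(T)$. Therefore, for every $N$, there are arbitrarily late groups of $N$ consecutive regular laps whose steps cost at most $1/N$ in total. The route is eventually periodic, so the letter sequences of these groups have a common period independent of $N$. Center the groups at $k=0$. By compactness of $\LL\times\Delta$, a subsequence converges at every $k$, and the limit is the required run.
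\end{IEEEproof}

\subsection{Computing with the registers}\label{sec:words}
Take a finite set $\Sigma$ of symbols and a set $\LL\subset\Sigma\times\Sigma$ of allowed pairs. Take morphisms $\phi_1,\dots,\phi_r$ that send symbols to nonempty words over $\{0,1,2\}$, and a set of \emph{guards} $\mathcal G(b)\subset\{1,\dots,r-1\}$ for each $b\in\Sigma$. The \emph{past} of a sequence $(b_k)_{k\in\mathbb Z}$ at time $k$ is the infinite word $\pi_k=b_{k-1}b_{k-2}\cdots$. The sequence is \emph{valid} if, for all $k$, the pair $(b_k,b_{k+1})$ is allowed and
\[
\val{\phi_i(\pi_k)}\le\val{\phi_{i+1}(\pi_k)}\qquad\text{for all } i\in\mathcal G(b_k).
\]

We express validity by a register system with letters $\LL$ and $m=r+2$. Write $mx=(X_0,\dots,X_{r+1})$. Choose distinct rationals $\nu(b)\in[0,1]$ and a rational $A\ge1$ with $A(\nu(b)-\nu(b'))^2\ge2$ whenever $b\ne b'$. Define offsets by $o_1(b)=1$ and
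\[
o_{i+1}(b)=\begin{cases}o_i(b),& i\in\mathcal G(b),\\ o_i(b)+1,&\text{otherwise}.\end{cases}
\]
For the letter $(b,b')$, put
\[
\xi=X_0-\nu(b),\quad u_i=X_i-o_i(b),\quad \zeta=X_{r+1}-r-1,
\]
and define $\xi',u_i',\zeta'$ in the same way from $x'$ and $b'$. Let $\beta_i=10^{-|\phi_i(b)|}$, and let $\theta\in(0,1/10]$ be rational. The cost is given by
\begin{multline}\label{eq:wordcost}
m^2c_{(b,b')}=\sum_{i=1}^r\frac{(u_i'-\beta_iu_i-\val{\phi_i(b)})^2}{\beta_i}+\frac{(\zeta'-\theta\zeta)^2}{\theta}\\
+(\xi'-\xi)^2+A\xi^2+A(\xi')^2 .
\end{multline}
This has the form~\eqref{eq:cost}. Indeed, $A\ge1$, and
\begin{multline*}
(X'-\beta X)^2/\beta=(X'-X)^2+(X')^2-X^2\\
+\beta X^2+(1/\beta-2)(X')^2,
\end{multline*}
where the last two terms are convex for $0<\beta\le1/2$.

\begin{lem}[Zero-cost runs]\label{lem:valid}
The letter sequences of the runs with all costs~\eqref{eq:wordcost} zero are exactly the sequences $((b_k,b_{k+1}))_k$ with $(b_k)$ valid. A periodic valid sequence comes from a periodic zero-cost run.
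\end{lem}

\begin{IEEEproof}
Zero cost forces $\xi=\xi'=0$, so consecutive letters share their common symbol. It also forces $u_i^{k+1}=\val{\phi_i(b_k)}+10^{-|\phi_i(b_k)|}u_i^k$. The only bounded solution on $\mathbb Z$ is $u_i^k=\val{\phi_i(\pi_k)}$. The inequalities $X_i\le X_{i+1}$ then give the guards. Conversely, for a valid sequence these values lie in $[0,1]$. With $\xi=\zeta=0$ they define points of $\Delta$ and a zero-cost run.
\end{IEEEproof}

Both theorems below use $r=6$ and a number of letters that depends only on $n$. After adding copies of a letter to the smaller of the two letter sets, they use the same star.

\begin{thm}[Optimality of a fixed patrol]\label{thm:opt}
There are a star and a periodic policy $\nd p^\circ$ for one agent such that, under Assumption~\ref{as:scan}, the following problem is undecidable: given rewards that satisfy Assumption~\ref{as:psi}, decide whether $\nd p^\circ$ is optimal.
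\end{thm}

\begin{IEEEproof}
Let $\phi_1,\phi_2$ be a PCP instance whose words have at most $\ell$ digits. Take $\Sigma=\{1,\dots,n,\#,*\}$. Allow the pair $(*,*)$ and all pairs without $*$ other than $(\#,\#)$. For $i=1,2$ put $\phi_i(\#)=200$ and $\phi_i(*)=0$. Let $\phi_3=\phi_1$, and let $\phi_4,\phi_5,\phi_6$ send every symbol to $0$. The only guards are $\mathcal G(\#)=\{1,2\}$. Take $\theta=10^{-6\ell}$. For letters with $b=\#$, add the affine term
\[
\theta/(1-\theta^2)-2\zeta
\]
to the right side of~\eqref{eq:wordcost}. In this proof all costs are multiplied by $m^2$.

The constant run with letter $(*,*)$ and $\xi=u_i=\zeta=0$ has cost zero and does not depend on the instance. Let $\nd p^\circ$ be its policy. By Theorem~\ref{thm:sim}, $\nd p^\circ$ is optimal if and only if $\mu\ge0$. We show that $\mu<0$ if and only if the instance is solvable.

Consider a periodic run, and let $b_k$ be the first symbol of its $k$th letter. Let $I_k$ be $1$ if $b_k=\#$ and $0$ otherwise. Put
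\[
e_k=\zeta^{k+1}-\theta\zeta^k,\qquad \Lambda_k=\sum\nolimits_{d\ge0}\theta^dI_{k+1+d}.
\]
Then $\zeta^k=\sum_{d\ge0}\theta^de_{k-1-d}$. Summing over a period gives $\sum_kI_k\zeta^k=\sum_ke_k\Lambda_k$ and
\[
(1-\theta^2)\sum_k\Lambda_k^2=\sum_kI_k\Big(1+2\sum_{d\ge1}\theta^dI_{k+d}\Big).
\]
So the term of~\eqref{eq:wordcost} in $\zeta$ and the added term total
\begin{equation}\label{eq:bonus}
\sum_k\frac{(e_k-\theta\Lambda_k)^2}{\theta}-\frac{2\theta}{1-\theta^2}\sum_kI_k\sum_{d\ge1}\theta^dI_{k+d}.
\end{equation}

Suppose that $w$ is a solution. The periodic sequence whose past at every $\#$ is $w\#w\#\cdots$ is valid. Take its run from Lemma~\ref{lem:valid}, and change $\zeta$ so that $e_k=\theta\Lambda_k$. Then $0\le\zeta^k\le\theta/(1-\theta)^2\le1$, so the run stays in $\Delta$. Its cost is~\eqref{eq:bonus}, which is negative. Hence $\mu<0$.

Suppose that there is no solution, and take any periodic run. If it has no $\#$, its cost is nonnegative. Otherwise let $j<k$ be consecutive times with $b_j=b_k=\#$, and put $N=k-j-1$. The negative term of~\eqref{eq:bonus} that belongs to time $j$ has size at most
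\[
\frac{2\theta^{N+2}}{(1-\theta^2)(1-\theta)}\le\theta^N.
\]
We find other terms of~\eqref{eq:wordcost} worth at least $\theta^N$, using different terms for different $j$.

If for some $l\in(j,k]$ the second symbol of letter $l-1$ differs from $b_l$, then the two terms with factor $A$ that contain $X_0^l$ add up to at least $1$.

Otherwise $N\ge1$, and $w=b_{k-1}\cdots b_{j+1}$ is a word over $\{1,\dots,n\}$. Let $E$ be the largest value of $|u_i'-\beta_iu_i-\val{\phi_i(b)}|$ for $i\le3$ in the steps $j,\dots,k-1$. Since $|u_i^j|\le8$, iteration gives
\[
\big|u_i^k-\val{\phi_i(w)2}\big|\le8\cdot10^{-|\phi_i(w)|-3}+\tfrac{10}9E .
\]
The words $\phi_1(w)2$ and $\phi_2(w)2$ first differ at a position $p\le\min_{i\le2}|\phi_i(w)|+1\le\ell N+1$. Their values therefore differ by at least $\frac79\,10^{-p}$. The guards at time $k$ give $u_1^k\le u_2^k\le u_3^k$, and $\phi_3=\phi_1$. Whichever of the two values is larger, it follows that
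\[
\tfrac{20}9E\ge\big(\tfrac79-\tfrac{16}{100}\big)10^{-p}.
\]
Thus $E\ge10^{-\ell N-2}$, and these steps cost at least $E^2\ge10^{-6\ell N}=\theta^N$. Hence $\mu\ge0$.
\end{IEEEproof}

\begin{thm}[Existence of a periodic optimum]\label{thm:per}
For one agent on the same star, under Assumption~\ref{as:scan}, it is undecidable whether given rewards that satisfy Assumption~\ref{as:psi} admit an optimal periodic policy. This holds for a family of instances in which $\rho^\star$ is a known rational number and is attained. In the negative instances of the family, no optimal policy has an eventually periodic route.
\end{thm}

\begin{IEEEproof}
Given a PCP instance, take $\Sigma=\{1,\dots,n,\#\}\times\{0,1\}$. Allow all pairs except those in which both symbols carry $\#$. Let $\phi_1,\phi_2,\phi_3$ act on the first component as in the previous proof. Let $\phi_4$ and $\phi_6$ return the bit in the second component, and let $\phi_5$ apply to this bit the morphism
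\[
\sigma(0)=010,\qquad\sigma(1)=01.
\]
A symbol that carries $\#$ has the guards $\{1,2\}$. Any other symbol has the guard $4$ if its bit is $1$, and the guard $5$ if its bit is $0$. These are the conditions studied in Lemma~\ref{lem:fib} in the appendix. Use the nonnegative costs~\eqref{eq:wordcost} with $\theta=1/10$.

By Lemma~\ref{lem:fib}(i) there is a valid sequence without $\#$. By Lemma~\ref{lem:valid} and Theorem~\ref{thm:sim}(i), $\rho^\star=\rho_0$, and this rate is attained.

Suppose that $w$ solves the instance, and let $N=|w|+1$. Put $\#$ at the times $k\equiv-1\pmod N$, and fill the times between with $w$ written backwards. Take the bits from Lemma~\ref{lem:fib}(iii). The resulting sequence is periodic and valid, so it gives an optimal periodic policy.

Conversely, suppose that an optimal policy has an eventually periodic route. Theorem~\ref{thm:sim}(ii) and Lemma~\ref{lem:valid} give a periodic valid sequence. By Lemma~\ref{lem:fib}(ii) it contains $\#$. At such a time, the past of the first component is $w\#\cdots$, where $w$ is a nonempty word over $\{1,\dots,n\}$. The guards make the images of this past under $\phi_1$ and $\phi_2$ equal as numbers. No digit exceeds $2$, so they are equal as words. Cutting both at the first digit $2$ gives $\phi_1(w)=\phi_2(w)$.
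\end{IEEEproof}

\subsection{Comments on terminal rewards and on teams}
When the agent is at the hub, the state of the mission is the vector $\alpha$ of times since the latest scans. A planning horizon of $H$ trips and a bounded terminal reward $\Phi$ \emph{certify} the rate $\rho\ge0$ if
\begin{equation}\label{eq:cert}
\text{reward}+\Phi(\alpha')\le\rho\cdot\text{duration}+\Phi(\alpha)
\end{equation}
for every plan of $H$ trips, with any waits, that leads from a state $\alpha$ to a state $\alpha'$. Summing~\eqref{eq:cert} shows that $\rho^\star\le\rho$. This is a dissipation inequality of the kind used in economic model predictive control~\cite{AAR}.

A certificate for $\rho^\star$ always exists. One can take for $\Phi(\alpha)$ the supremum of $\text{reward}-\rho^\star\cdot\text{duration}$ over finite plans from $\alpha$, which is bounded by Lemma~\ref{lem:basic}(i). However, it may be impossible to choose $\Phi$ \emph{semialgebraic}, that is, with a graph described by finitely many polynomial inequalities. Under Assumption~\ref{as:psi}, this class contains every function formed from the rewards by finite weighted sums and maxima, such as the nodal importance of~\cite{RK}.

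\begin{cor}[No semialgebraic certificate]
On the star of Theorem~\ref{thm:opt}, there are rewards satisfying Assumption~\ref{as:psi} for which $\nd p^\circ$ is optimal, but no horizon $H$ and bounded semialgebraic $\Phi$ certify its rate.
\end{cor}

\begin{IEEEproof}
Fix $H$ and the shape of a formula for the graph of $\Phi$. Consider the statement that some real coefficients make $\Phi$ a bounded function satisfying~\eqref{eq:cert} with $\rho=\rho_0$. It is a first-order sentence over the reals with rational data, so it is decidable~\cite{Tarski}. Suppose that every unsolvable instance in the proof of Theorem~\ref{thm:opt} had a certificate. A parallel search for a certificate and for a solution would then decide PCP.
\end{IEEEproof}

For a team, gaps are measured between consecutive scans by any agents. A team policy is periodic if the whole team eventually repeats with a common period.

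\begin{cor}[Identical agents]
For every $M\ge1$ there is a star on which, under Assumptions~\ref{as:scan} and~\ref{as:psi}, both the optimality of a fixed periodic policy and the existence of an optimal periodic policy are undecidable for $M$ identical agents.
\end{cor}

\begin{IEEEproof}
Start from a one-agent instance, and let $s=\max_vs_v$ and $W=s\max_v\psi_v(\infty)\ge s\rho^\star$. Add $M-1$ leaves of length $1$ with reward $W\min\{t,1\}$. If one agent shuttles to each new leaf, any one-agent policy of rate $\rho$ becomes a team policy of rate $\rho+(M-1)W$.

Now take any team policy. Let $Z$ be the time in $[0,T]$ during which a new leaf has no trip in progress, summed over the new leaves. These leaves earn $(M-1)WT-WZ+O(1)$. When $j$ trips to old leaves are in progress, at least $j-1$ new leaves have none.

List the trips to old leaves by starting time. The overlaps of consecutive trips in this list total at most $Z+O(1)$. Whenever a trip starts before its predecessor ends, postpone it and all later trips by the difference. This difference is at most $s$ times their overlap. The result is a one-agent policy in which no gap is shorter, and the total postponement is at most $sZ+O(1)$. By Lemma~\ref{lem:basic}(i), the old leaves earned at most $\rho^\star(T+sZ)+O(1)$. So the optimal team rate is $\rho^\star+(M-1)W$.

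If the team policy is periodic and optimal, the old leaves earn $\rho^\star T+WZ+O(1)$. The one-agent policy just constructed is then periodic and optimal too. Hence both questions have the same answers for the team as for one agent.
\end{IEEEproof}

\section{Example}
Aperiodicity alone needs no PCP instance. In Section~\ref{sec:words}, take $\Sigma=\{0,1\}$ and allow all four pairs. Let $r=3$, let $\phi_1$ and $\phi_3$ be the identity, and let $\phi_2=\sigma$. Put $\mathcal G(1)=\{1\}$ and $\mathcal G(0)=\{2\}$. Then $m=5$, $q=32$ and $Q=133$, and the star has $270$ leaves. By Theorem~\ref{thm:sim} and Lemmas~\ref{lem:valid} and~\ref{lem:fib}, its optimal rate is rational and is attained, but no optimal policy has an eventually periodic route. In particular, no deterministic dispatcher with finitely many states is optimal.

The following table shows three laps of a zero-cost run. The registers $u_1$ and $u_2$ are stored in the waiting times of the lap, and their order dictates the next symbol.
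\[
\begin{array}{ccc}
u_1 & u_2 & \text{next symbol}\\ \hline
0.00100101\ldots & 0.01001001\ldots & 1\\
0.10010010\ldots & 0.01010010\ldots & 0\\
0.01001001\ldots & 0.01001010\ldots & 1
\end{array}
\]
In this run, the symbol $1$ has the irrational frequency $(3-\sqrt5)/2$.

\section{Conclusion}
With real waiting times and piecewise quadratic concave rewards, exact persistent monitoring is undecidable for one agent on a fixed star, and optimal patrols may have to be aperiodic. Accepting a suboptimal design, as in~\cite{RK}, or giving up a certificate of exact optimality is therefore more than a way to save computation. Our construction needs rewards with corners and spokes of unequal length. It does not settle the exponential rewards $1-e^{-\lambda_vt}$ or the star with equal spokes, and we leave both cases open.

\section*{Appendix}
\setcounter{lem}{0}
\renewcommand{\thelem}{A.\arabic{lem}}

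\textbf{[Proof of Lemma~\ref{lem:basic}]}
(i) Repeat the plan forever. Each repetition earns the reward of the plan, except possibly at the first scan of each leaf, and the resulting rate is at most $\rho^\star$.

(ii) Round the start of every trip of a policy down to the grid. The lengths are integers, so the trips still do not overlap. Each gap changes by less than $1/N$, and there is at most one trip per unit time. This gives the bound. On the grid, record the times since the latest scans, capped at an integer beyond which all rewards are constant. There are finitely many such states, and each move is a trip or a wait of $1/N$. A reachable cycle with the largest ratio of reward to duration gives a best policy. \hfill$\Box$

\medskip
The next lemma is the step in which the rewards take the place of a road network.

\begin{lem}[Rigidity]\label{lem:rigid}
Let $\eps\le\delta$, and consider a stretch of at least three consecutive quiet laps. Its \emph{inner} laps, meaning all but the first and the last, are all standard or are all time reversals of standard laps.
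\end{lem}

\begin{IEEEproof}
Since $\delta=1/(20L_0)$, the definition of the loss implies the following within the stretch. Every lap lasts $L_0$ up to an error of $1/2$. Every interval of length at most $2L_0$ contains less than $1/4$ of waiting. Every gap of $v$ is at least $l_v-1/4$. Every interval of length $\bar l_v+1/4$ contains a scan of $v$.

Delete all waiting. Every gap becomes an integer, because it is a sum of lengths. Consequently, laps now last exactly $L_0$, the gaps of $\nd o$ equal $P$, the gaps of $\nd n_{i,a}$ are at least $\tau_{i,a}$, and the gaps of $\nd c_j$ lie in $[hP+D_j,(h+1)P-D_j]$. These conditions are invariant under time reversal.

\emph{Links.} The trips to $\nd o$ leave \emph{bins} of length $\Gamma$, spaced $P$ apart. A trip to $\nd c_j$ starts at an offset in $[0,D_j]$ within its bin. A gap of $\nd c_j$ that advances $N$ bins therefore lies in $[NP-D_j,NP+D_j]$. This leaves two possibilities. Either $N=h$ and the link moves from the first place of a bin to the last place, or $N=h+1$ and it moves from the last place to the first. The two moves alternate, so each link repeats with a period of $Q$ bins.

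Every link occurs in a complete bin within $(h+3)P<L_0-P$ of each end of the stretch. So the periodic pattern covers all bins that meet an inner lap, and there are at least $Q$ of them. Each link is first in exactly one residue class of bins modulo $Q$, and different links use different classes. Hence there is a bijection $\iota$ of $\mathbb Z_Q$ such that bin $k$ begins with $\nd c_{\iota(k)}$, ends with $\nd c_{\iota(k-h)}$, and contains no other link.

\emph{Payloads.} Let a bin have the links $\nd c_i\ne\nd c_j$. Its other trips have total length $r_i+r_j$. In the odd cycle on $\mathbb Z_Q$, one of the two paths from $i$ to $j$ has an odd number of edges. Then $r_i+r_j$ is the alternating sum of the numbers $y_e$ over the edges $e$ of this path, with plus signs at both ends. By genericity, the total length of the other trips equals this sum identically in the parameters.

Comparing the coefficients of $y_q$, the number of pads in the bin equals the sign of edge $q$, taken as $0$ if the path avoids that edge. So this number is $0$ or $1$.

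Suppose that the path has more than one edge. If it contains edge $q$, then it contains edge $q+h$ or edge $q-h$ with a minus sign. The filler of that edge would occur in the bin a negative number of times. If the path avoids edge $q$, then the bin has no pad, and the payloads of the edges of the path use different leaves. The leaf of any edge with a minus sign would again occur a negative number of times.

Hence the path is a single edge $e$. Comparing the remaining coefficients shows that the other trips of the bin are exactly those of $Y_e$, for some letter if $e=q$.

\emph{Order.} We have shown that $\iota(k)-\iota(k-h)=\pm h$ for every $k$. Opposite signs at $k$ and $k+h$ would give $\iota(k+h)=\iota(k-h)$, which is impossible for a bijection. Since $h$ generates $\mathbb Z_Q$, the sign is constant. Time reversal exchanges the first and last links of each bin and so changes the sign. We may therefore assume that the sign is plus. Then $\iota(k)-k$ is constant, and the bins follow~\eqref{eq:block} in cyclic order.

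It remains to determine the order within $Y_q$. The gap of $\nd n_{i,a}$ that ends there is at least $\tau_{i,a}$. So its trip starts no earlier than in the standard lap. This forces $\nd n_{m,a}$ to be last in the payload, then $\nd n_{m-1,a}$ to come just before it, and so on.
\end{IEEEproof}

Infinite binary words are compared lexicographically below. This agrees with comparing their decimal values.

\begin{lem}[An aperiodic pair of guards]\label{lem:fib}
For a binary sequence $(b_k)_{k\in\mathbb Z}$ with pasts $\pi_k$, call the time $k$ \emph{good} if either $b_k=1$ and $\pi_k\le\sigma(\pi_k)$, or $b_k=0$ and $\sigma(\pi_k)\le\pi_k$.
\begin{enumerate}
\item[(i)] For some sequence, all times are good.
\item[(ii)] No such sequence is periodic.
\item[(iii)] For every $N\ge1$, there is a periodic sequence for which all times $k\not\equiv-1\pmod N$ are good.
\end{enumerate}
\end{lem}

\begin{IEEEproof}
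Let $\alpha=(3-\sqrt5)/2$. The Fibonacci word $F=0100101\cdots$ satisfies $\sigma(F)=F$, and its $j$th digit is $\lfloor(j+1)\alpha\rfloor-\lfloor j\alpha\rfloor$~\cite[Ch.~2]{Lothaire}. So, for $j\ge1$, the first $j$ digits of $0F$ contain $\lfloor j\alpha\rfloor$ ones, and those of $1F$ contain $\lfloor j\alpha\rfloor+1$.

Let $\pi\ne F$, and let $w$ be the longest common prefix of $\pi$ and $F$. Both $\sigma(\pi)$ and $F$ begin with $\sigma(w)01$, which is longer than $w$. Hence $\pi<\sigma(\pi)$ if $\pi<F$, and $\pi>\sigma(\pi)$ if $\pi>F$. Since $\pi_{k+1}=b_k\pi_k$, the time $k$ is good if and only if
\begin{equation}\label{eq:sturm}
0F\le\pi_{k+1}\le1F.
\end{equation}

(i) Take $b_k=\lfloor(k+1)\alpha\rfloor-\lfloor k\alpha\rfloor$. Any $j$ consecutive digits contain $\lfloor j\alpha\rfloor$ or $\lfloor j\alpha\rfloor+1$ ones. This implies~\eqref{eq:sturm}.

(ii) Suppose that a periodic sequence satisfies~\eqref{eq:sturm} for all $k$. Both inequalities are strict, because $\alpha$ is irrational. The prefix of a past that ends at its first difference from $0F$ has a proportion of ones above $\alpha$. What follows this prefix is again a past, and there are finitely many pasts. Cutting repeatedly, we find that the frequency of ones exceeds $\alpha$. The same argument with $1F$ shows that it is below $\alpha$, a contradiction.

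(iii) The Fibonacci numbers $\mathrm f_j$ are periodic modulo $N$, and $\mathrm f_0=0$. So there is an even $j_0\ge4$ with $N\mid\mathrm f_{j_0}$. Put $d=\mathrm f_{j_0}$ and $p=\mathrm f_{j_0-2}$. These are coprime, and Binet's formula gives $0<d\alpha-p<1/d$. Define
\[
b_{-j}=\lfloor jp/d\rfloor-\lfloor(j-1)p/d\rfloor\qquad(j\in\mathbb Z).
\]
The first $j$ digits of $\pi_k$ contain $\lfloor(jp+e)/d\rfloor$ ones, where $e\in\{0,\dots,d-1\}$ is the residue of $-kp$. This count never exceeds $\lfloor j\alpha\rfloor+1$, so $\pi_k\le1F$.

If $d\nmid k$, then $e\ge1$. For $j\le d$ we have $\lfloor j\alpha\rfloor=\lfloor jp/d\rfloor$, so the count is at least $\lfloor j\alpha\rfloor$. It is strictly larger for the $j<d$ with $jp\equiv-1\pmod d$. Hence $\pi_k>0F$. By~\eqref{eq:sturm}, every time $k\not\equiv-1\pmod d$ is good. Since $N\mid d$, the claim follows.
\end{IEEEproof}

\end{document}
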